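# A topological characterization of the primal and dual solution sets for vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine which triples of sets can occur as the solution set, the dual solution set and the asymptotic cone $R_1$ of a finite-dimensional vector equilibrium problem, when the ambient dimension may be enlarged. The bifunction is continuous, cone-convex in its second variable and zero on the diagonal. No monotonicity is assumed. Apart from elementary closedness and inclusion relations, there is exactly one restriction, a homotopy condition, and every triple satisfying it comes from a smooth vector variational inequality. It follows that a nonempty compact set is the common solution set of such a problem and its dual if and only if it is Čech acyclic. A pair of nonempty compact polyhedra is homeomorphic to a pair of primal and dual solution sets if and only if its inclusion is stably null-homotopic. As applications, we show that a bounded solution set containing a dual solution forces $R_1=\{0\}$ and the stable solvability of all linear scalarizations. For $C$-pseudomonotone problems, $R_1=\{0\}$ is therefore necessary and sufficient for a nonempty compact solution set.

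Keywords: Vector equilibrium problem, dual problem, asymptotic cone, acyclic set, stable homotopy.
2020 MSC: 90C29, 90C33, 55P25.

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. Let $Y$ be a real normed space, and let $C\ne Y$ be a closed convex cone in $Y$ with nonempty interior. Given $h:K\times K\to Y$, the vector equilibrium problem (VEP) asks for $\bar x\in K$ with
$$h(\bar x,y)\notin-\operatorname{int}C,\qquad\forall y\in K,$$
and its dual (DVEP) asks for $\bar x\in K$ with
$$h(y,\bar x)\notin\operatorname{int}C,\qquad\forall y\in K.$$
We write $\bar X$ and $\bar X^D$ for their solution sets. With $K^\infty$ the recession cone of $K$, the dual solutions "at infinity" form the cone
$$R_1=\{d\in K^\infty:\ h(y,y+td)\notin\operatorname{int}C,\ \forall y\in K,\ \forall t>0\}.$$

Much of the theory of (VEP) rests on relations among these three sets. Generalized monotonicity gives $\bar X=\bar X^D$; see [2, 15]. For scalar pseudomonotone problems this set is convex, and it is nonempty and compact exactly when $R_1=\{0\}$ [8]. In the vector case convexity is lost. The condition $R_1=\{0\}$ remains sufficient for pseudomonotone problems [1, 9], but it has been regarded as restrictive [12, 18]. This led Huang, Fang and Yang [13], Fan, Jing and Zhong [7], and Wang and Gao [18] to study nonemptiness and compactness through linear scalarization. Scalarization also yields connectedness when the scalarized problems have convex solution sets [11, 18, 19].

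These works raise a basic question. *Which relations among $\bar X$, $\bar X^D$ and $R_1$ are forced, and what replaces convexity in the vector case?* We answer it under the standing hypothesis of [18]: $h$ is continuous, $C$-convex in its second variable and zero on the diagonal.

Our main result, Theorem 3.8, gives a necessary and sufficient condition for a triple of subsets of $\mathbb R^n$ to equal $(\bar X,\bar X^D,R_1)$ for a problem in some $\mathbb R^N\supseteq\mathbb R^n$. It has the following consequences.

- A nonempty compact set occurs as $\bar X=\bar X^D$ if and only if it is Čech acyclic (Theorem 3.10).
- A pair of nonempty compact polyhedra occurs as $(\bar X,\bar X^D)$, up to homeomorphism, if and only if its inclusion is stably null-homotopic. A similar criterion holds for unbounded semialgebraic triples (Theorem 3.11).
- If $\bar X$ is bounded and $\bar X^D\neq\emptyset$, then $R_1=\{0\}$. For $C$-pseudomonotone problems this shows that the condition $R_1=\{0\}$, coercivity, and the nonemptiness and compactness of $\bar X$ are equivalent (Theorems 4.1 and 4.3).

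The problems that we construct use additional variables, and we do not claim that they are $C$-pseudomonotone. Our necessary conditions apply to $C$-pseudomonotone problems, but we do not classify the solution sets of that smaller class.

Section 2 fixes notation and recalls two duality theorems from topology. Section 3 proves the characterizations. Section 4 applies them to connectedness, compactness and stability.

## 2. Notations and preliminaries

We write $y_1\le_Cy_2$ if $y_2-y_1\in C$. Note that $0\notin\operatorname{int}C$ and $C+\operatorname{int}C\subseteq\operatorname{int}C$. Fix $e\in\operatorname{int}C$, and let $C^{*0}$ be the set of $\lambda\in Y^*$ that are nonnegative on $C$ and satisfy $\lambda(e)=1$. Each such $\lambda$ is positive on $\operatorname{int}C$. The scalarized problem $(EP_\lambda)$ asks for $\bar x\in K$ with $\lambda(h(\bar x,y))\ge0$ for all $y\in K$. Its solution set $\bar X_\lambda$ is contained in $\bar X$.

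**Definition 2.1.** A mapping $g:K\to Y$ is *$C$-convex* if
$$g(tx+(1-t)y)\le_Ctg(x)+(1-t)g(y),\qquad\forall x,y\in K,\ t\in[0,1].$$
The bifunction $h$ is *$C$-pseudomonotone* if $h(x,y)\notin-\operatorname{int}C$ implies $h(y,x)\notin\operatorname{int}C$.

A *smooth vector variational inequality on $\mathbb R^N$ with $m$ criteria* is the problem (VEP) with $K=\mathbb R^N$, $Y=\mathbb R^m$, $C=\mathbb R^m_+$ and $h(x,y)=F(x)(y-x)$, where $F:\mathbb R^N\to\mathbb R^{m\times N}$ is of class $C^\infty$.

For $N\ge n$ we identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subseteq\mathbb R^N$. The unit sphere of $\mathbb R^{N+1}$ is $\mathbb S^N$. For a closed set $A$ we put $\delta_A(x)=\min\{1,\operatorname{dist}(x,A)\}$, with $\delta_\emptyset=1$.

We treat points and directions together by means of homogeneous coordinates, as in [16, Chapter 3]. The homogenizing coordinate $\tau$ is always written last.

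**Definition 2.2.** A triple $(S,D,R)$ of subsets of $\mathbb R^n$ is *admissible* if $D\subseteq S$ are closed, $R$ is a possibly nonconvex cone containing $0$, and the cone
$$M=\{\tau(d,1):d\in D,\ \tau>0\}\cup(R\times\{0\})$$
is closed. For $N\ge n$, we consider the condition

$(\mathrm T_N)$ the map $\mathbb R^N\setminus S\to\mathbb R^{N+1}\setminus M$, $x\mapsto(x,1)$, is homotopic to a constant map.

With an admissible triple we associate the compact sets
$$Q=M\cap\mathbb S^n,\qquad P_N=\{(\xi,\tau)\in\mathbb S^N:\ \tau\le0\ \text{ or }\ \xi/\tau\in S\},\qquad S^+=S\cup\{\infty\}.$$
Here $S^+$ is a subspace of the one-point compactification of $\mathbb R^n$. The set $Q\subseteq P_N$ is a copy of $D$ with the directions of $R$ attached at infinity.

Sending $(\xi,\tau)$ to $\xi/\tau$ if $\tau>0$, and to $\infty$ otherwise, gives a continuous map $P_N\to S^+$ that collapses the lower hemisphere. We denote its restriction to $Q$ by
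$$\kappa:Q\to S^+.$$
Radial projection shows that
$$(\mathrm T_N)\iff\text{the inclusion }\ \mathbb S^N\setminus P_N\to\mathbb S^N\setminus Q\ \text{ is null-homotopic}.\tag{2.1}$$

**Definition 2.3.** A nonempty compact space is *acyclic* if its reduced Čech cohomology with integer coefficients vanishes. A map is *stably trivial* if one of its iterated unreduced suspensions is null-homotopic. A compact pair is *triangulable* if it is homeomorphic to a pair consisting of a finite simplicial complex and a subcomplex.

The next two lemmas are classical.

**Lemma 2.4.** *Let $A\subsetneq\mathbb R^k$ and $B\subsetneq\mathbb R^l$ be closed, and let $f:\mathbb R^k\to\mathbb R^l$ be continuous with $f(\mathbb R^k\setminus A)\subseteq\mathbb R^l\setminus B$. Up to homotopy equivalences, $f\times\mathrm{id}:\mathbb R^{k+1}\setminus A\to\mathbb R^{l+1}\setminus B$ is the suspension of $f:\mathbb R^k\setminus A\to\mathbb R^l\setminus B$.*

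*Proof.* The open sets $\{(x,z):x\notin A\text{ or }\pm z>0\}$ cover $\mathbb R^{k+1}\setminus A$. Each deforms vertically into a half-space and is therefore contractible. Their intersection is $(\mathbb R^k\setminus A)\times\mathbb R$. The map $f\times\mathrm{id}$ sends them into the corresponding sets for $B$. The assertion follows from [10, Propositions 4G.1 and 4G.2]. $\square$

Thus the map in $(\mathrm T_{N+1})$ is the suspension of the map in $(\mathrm T_N)$, and $(\mathrm T_N)$ implies $(\mathrm T_{N+1})$. Applied to cones, Lemma 2.4 also shows that passing from $\mathbb S^N$ to $\mathbb S^{N+1}$ suspends the complements of compact proper subsets and the inclusions between them.

**Lemma 2.5.** *Let $\emptyset\ne Q\subseteq P\subsetneq\mathbb S^N$ be compact.*

(i) (Alexander duality [6, Chapter VIII].) *There are isomorphisms from the reduced Čech cohomology of $P$ and $Q$ in degree $k$ to the reduced singular homology of their complements in degree $N-k-1$. They commute with the maps induced by the inclusions.*

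(ii) (Spanier–Whitehead duality [17].) *If $(P,Q)$ is triangulable, then $Q\to P$ is stably trivial if and only if $\mathbb S^N\setminus P\to\mathbb S^N\setminus Q$ is stably trivial.*

In [17], part (ii) is proved for subpolyhedra of a sphere. The general case reduces to this by Klee's trick [14]: a homeomorphism between compact subsets of $\mathbb R^k$ and $\mathbb R^l$ extends to a homeomorphism of $\mathbb R^{k+l}$, and hence of $\mathbb S^{k+l}$. Enlarging the sphere only suspends the inclusion of the complements.

## 3. Characterizations of the solution sets for (VEP) and (DVEP)

### 3.1. A necessary condition

We work under the following hypothesis, which is that of [18].

**Assumption 3.1.**

(i) $K$ is a nonempty closed convex subset of a Euclidean space;

(ii) $h(x,x)=0$ and $h(x,\cdot)$ is $C$-convex for every $x\in K$;

(iii) $h$ is continuous on $K\times K$.

**Lemma 3.2.** *Let Assumption 3.1 hold.*

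(i) *If $h(x,y)\in-\operatorname{int}C$, $t>0$ and $z=x+t(x-y)\in K$, then $h(x,z)\in\operatorname{int}C$.*

(ii) *The triple $(\bar X,\bar X^D,R_1)$ is admissible.*

*Proof.* (i) Since $x=(z+ty)/(1+t)$, convexity gives $0\le_Ch(x,z)+th(x,y)$. Hence $h(x,z)\in C+\operatorname{int}C$.

(ii) The three sets are closed by continuity, and $R_1$ is a cone containing $0$. Let $x\in K\setminus\bar X$, and choose $y$ with $h(x,y)\in-\operatorname{int}C$. For small $s\in(0,1)$, the point $x_s=x+s(y-x)$ satisfies $h(x_s,y)\in-\operatorname{int}C$. By (i), $h(x_s,x)\in\operatorname{int}C$. Thus $\bar X^D\subseteq\bar X$.

To see that $M$ is closed, it remains to show that $d\in R_1$ whenever $\tau_kd_k\to d$ with $d_k\in\bar X^D$ and $0<\tau_k\to0$. Fix $y\in K$ and $t>0$. For large $k$, the point $z_k=(1-t\tau_k)y+t\tau_kd_k$ lies in $K$, and
$$h(y,z_k)\le_Ct\tau_kh(y,d_k).\tag{3.1}$$
Since $h(y,d_k)\notin\operatorname{int}C$, we have $h(y,z_k)\notin\operatorname{int}C$. In the limit, $y+td\in K$ and $h(y,y+td)\notin\operatorname{int}C$. $\square$

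Given an admissible triple, we call a vector $v$ *escaping at* $x\in\mathbb R^N\setminus S$ if
$$v\notin R\qquad\text{and}\qquad x+tv\notin D,\quad\forall t\ge0.$$
Equivalently, the segment from $(x,1)$ to $(v,0)$ misses $M$. Since $M$ is closed, this is an open condition on $(x,v)$. Escaping vectors are nonzero, and their positive multiples are escaping. An *escaping field* on $\mathbb R^N$ is a continuous choice of an escaping vector at every point of $\mathbb R^N\setminus S$.

**Lemma 3.3.** *Let Assumption 3.1 hold with $K\subseteq\mathbb R^N$, and let $\pi$ be the metric projection onto $K$. There is a continuous map $p:K\to K$ such that $p(x)=x$ on $\bar X$ and $h(x,p(x))\in-\operatorname{int}C$ on $K\setminus\bar X$. Moreover, $v(x)=x-p(\pi(x))$ is an escaping field for $(\bar X,\bar X^D,R_1)$.*

*Proof.* We use Browder's selection argument [5]. The relatively open sets $\{x\in K:h(x,y)\in-\operatorname{int}C\}$, $y\in K$, cover $K\setminus\bar X$. Take a locally finite partition of unity $(\varphi_y)$ subordinate to them, and put $p_0(x)=\sum_y\varphi_y(x)y$. By convexity, $h(x,p_0(x))\in-\operatorname{int}C$. The map
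$$p(x)=x+\frac{\delta_{\bar X}(x)}{1+\|p_0(x)-x\|}\,(p_0(x)-x)$$
has the same property, and it extends continuously by the identity on $\bar X$.

Let $x\in K\setminus\bar X$. Then $x\notin\bar X^D$. By Lemma 3.2(i), $h(x,x+tv(x))\in\operatorname{int}C$ whenever $t>0$ and $x+tv(x)\in K$. Hence the ray misses $\bar X^D$, and $v(x)\notin R_1$.

If $x\notin K$, then $x-y$ is escaping at $x$ for every $y\in K$. Indeed, either of the relations $x+t(x-y)\in K$, with $t\geq 0$, and $x-y\in K^\infty$ would give $x\in K$. $\square$

**Theorem 3.4.** *If Assumption 3.1 holds with $K\subseteq\mathbb R^N$, then $(\bar X,\bar X^D,R_1)$ satisfies $(\mathrm T_N)$.*

*Proof.* Move $(x,1)$ linearly to $(v(x),0)$, and then linearly to $(0,-1)$. The first segment misses $M$ by Lemma 3.3. After its initial point, the second segment has a negative last coordinate, so it also misses $M$. $\square$

### 3.2. Construction of problems with prescribed solution sets

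We now prove a converse. The homotopy in $(\mathrm T_n)$ follows arbitrary paths, whereas a vector variational inequality requires straight rays. One additional variable lets us keep the paths in the half-space $\tau\ge0$. A second variable turns each path into the set of landing points of a family of rays.

**Lemma 3.5.** *Let $(S,D,R)$ be an admissible triple in $\mathbb R^n$ satisfying $(\mathrm T_n)$. There is a continuous map*
$$\gamma=(\gamma',\gamma_0):(\mathbb R^{n+1}\setminus S)\times[0,1]\to(\mathbb R^{n+1}\times[0,\infty))\setminus M$$
*such that:*

(i) *$\gamma(x,t)=(x,1)$ for $t\le1/2$, and $\gamma_0(x,1)=0$;*

(ii) *$(s,1)$ is a value of $\gamma$ for every $s\in S\setminus D$.*

*Proof.* Let $H:(\mathbb R^n\setminus S)\times[0,1]\to\mathbb R^{n+1}\setminus M$ be a homotopy from $u\mapsto(u,1)$ to a constant $c$. Put
$$j(u,\tau)=(u,\max\{-\tau,0\},\max\{\tau,0\}).$$
Then $j$ maps $\mathbb R^{n+1}\setminus M$ into $\mathbb R^{n+2}\setminus M$. For $x=(u,z)\in\mathbb R^{n+1}\setminus S$, define
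$$f(x)=\begin{cases}(u,z,1),&z\le0,\\ j\big(H(u,z/\delta_S(u))\big),&0\le z\le\delta_S(u),\\ j(c),&z\ge\delta_S(u).\end{cases}$$
In the second case $\delta_S(u)>0$, because $x\notin S$. The three regions are relatively closed and the formulas agree on overlaps, so $f$ is continuous. It avoids $M$. Writing $f=(f_u,f_z,f_\tau)$, we have $f_\tau\ge0$ and
$$z>0\ \Rightarrow\ f_z(x)\ge0,\qquad\qquad f_\tau(x)>0\ \Rightarrow\ f_z(x)\le0.\tag{3.2}$$

Let $\gamma(x,\cdot)$ be constant on $[0,1/2]$ and then follow three paths in succession.

*First path.* Move linearly from $(u,z,1)$ to $(u,z-b,1)$ and back, where $b$ is the point of $[-\delta_D(u),\delta_D(u)]$ nearest to $z$. If $u\notin D$, this path misses $M$. If $u\in D$, it is constant. For $s\in S\setminus D$, the path starting at $x=(s,\delta_D(s))$ reaches $(s,0,1)$, which gives (ii).

*Second path.* Move linearly from $(x,1)$ to $f(x)$. For $z\le0$ this path is constant. For $z>0$, its middle coordinate is positive before the endpoint, by (3.2). Hence it misses $M$.

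*Third path.* Follow $f(x)-\theta f_\tau(x)(0,1,1)$ for $\theta\in[0,1]$. If $f_\tau(x)=0$, this path is constant. Otherwise its middle coordinate is negative for $\theta>0$, by (3.2). Hence it misses $M$, and it ends with $\tau=0$.

All three paths lie in $\tau\geq0$ and depend continuously on $x$. $\square$

**Lemma 3.6.** *Under the hypotheses of Lemma 3.5, there is an escaping field $v$ on $\mathbb R^{n+2}$ such that:*

(i) *every point of $S\setminus D$ has the form $y+tv(y)$ with $y\notin S$ and $t>0$;*

(ii) *every vector in $\mathbb R^{n+2}\setminus R$ is a positive multiple of a value of $v$.*

*Proof.* Write points of $\mathbb R^{n+2}\setminus S$ as $(x,w)$ with $w\in\mathbb R$. Put $\sigma=\delta_S(x)$. When $\sigma>0$, put $t=w/\sigma$ and $a(x,\cdot)=\gamma'(x,\cdot)-\gamma_0(x,\cdot)x$. For $|w|\le2$, define
$$v(x,w)=\begin{cases}(0,-1),&w\le\sigma/2,\\ \big(a(x,t)/w,\ -\gamma_0(x,t)\big),&\sigma/2\le w\le\sigma,\\ \big((2-t)a(x,1)/w,\ t-1\big),&\sigma\le w\le2\sigma,\\ (0,1),&w\ge2\sigma.\end{cases}\tag{3.3}$$
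For $|w|\ge2$, writing $r_+=\max\{r,0\}$, define
$$v(x,w)=\Big(\min\{1,|w|-2\}\,x,\ \ \operatorname{sgn}(w)\big(1-(|w|-3)_+\operatorname{dist}(x,R)\big)_+\Big).\tag{3.4}$$
In the two middle cases of (3.3), both $\sigma$ and $w$ are positive, because $(x,w)\notin S$. All regions are relatively closed, and the formulas agree on overlaps by Lemma 3.5(i). Thus $v$ is continuous.

We check that $v$ is escaping. Recall that $D$ and $R$ lie in the hyperplane $w=0$.

- In the first case of (3.3), $v\notin R$. The ray meets the hyperplane only if $w\ge0$. Then $\sigma>0$, and the meeting point $(x,0)$ is outside $S$.
- In the second case with $\gamma_0>0$, again $v\notin R$. The ray meets the hyperplane exactly at
$$x+a/\gamma_0=\gamma'/\gamma_0,\tag{3.5}$$
which is outside $D$ because $\gamma\notin M$.
- In the second case with $\gamma_0=0$, the ray stays at height $w>0$. Also $v=(\gamma'/w,0)\notin R$, because $\gamma\notin M$.
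- In the remaining cases of (3.3), both $w$ and the last coordinate of $v$ are positive.
- In (3.4), the ray never meets the hyperplane. If the last coordinate of $v$ vanishes, then $|w|>3$ and $x\notin R$, so $v=(x,0)\notin R$.

Property (i) follows from (3.5) and Lemma 3.5(ii). For (ii), note that $v(x,\pm3)=(x,\pm1)$ for all $x$, and that $v(x,w)=(x,0)$ when $x\notin R$ and $w$ is large. $\square$

**Lemma 3.7.** *Let $v$ be an escaping field on $\mathbb R^N$ for an admissible triple $(S,D,R)$. There is a $C^\infty$ map $F:\mathbb R^N\to\mathbb R^{(N+1)\times N}$ that vanishes on $S$ and has the following properties at each $x\notin S$:*

(i) *$F(x)v(x)\in\operatorname{int}\mathbb R_+^{N+1}$;*

(ii) *if $F(x)\xi\in\operatorname{int}\mathbb R_+^{N+1}$, then $\xi$ is escaping at $x$.*

*Proof.* We may assume $\|v\|=1$. Let $O$ be the open set of pairs $(x,\xi)$ with $x\notin S$ and $\xi$ escaping at $x$. Let $\rho(x)$ be the distance from $(x,v(x))$ to the complement of $O$. Then $\rho$ is continuous and $0<\rho\le1$. By smooth approximation on $\mathbb R^N\setminus S$, choose a smooth function $r$ and a smooth unit field $\nu$ with
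$$0<r<\rho/2,\qquad\|\nu-v\|<r/(2N).$$

Let $\Pi=\Pi(x)$ be the orthogonal projection onto $\nu(x)^\perp$. Let $e_0,\dots,e_N$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^N$. They satisfy
$$\|\xi\|/N\le\max_i\langle e_i,\xi\rangle\le\|\xi\|.$$
Let $G(x)$ be the matrix with rows $G_i=r\nu-N\Pi e_i$. Then
$$\min_i\langle G_i,\xi\rangle=r\langle\nu,\xi\rangle-N\max_i\langle e_i,\Pi\xi\rangle.\tag{3.6}$$

For $\xi=v$ this is positive, since $\langle\nu,v\rangle>1/2$ and $\|\Pi v\|<r/(2N)$. Conversely, if (3.6) is positive, then $\|\Pi\xi\|<r\langle\nu,\xi\rangle$. Hence $\xi/\langle\nu,\xi\rangle$ lies within $r$ of $\nu$, and within $2r<\rho$ of $v$. So $\xi$ is escaping, and $G$ satisfies (i) and (ii).

Finally, take a smooth locally finite partition of unity $(\varphi_k)_{k\geq1}$ on $\mathbb R^N\setminus S$ with compact supports. Choose $c_k>0$ so that $c_k\varphi_kG$, extended by zero, has $C^k$ norm at most $2^{-k}$. Then $F=\sum_kc_k\varphi_kG$ is smooth on $\mathbb R^N$, vanishes on $S$, and is a positive multiple of $G$ elsewhere. $\square$

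We can now prove the main result.

**Theorem 3.8.** *For subsets $S,D,R$ of $\mathbb R^n$, the following statements are equivalent:*

(i) *$(S,D,R)=(\bar X,\bar X^D,R_1)$ for a problem satisfying Assumption 3.1 in some $\mathbb R^N$, $N\ge n$;*

(ii) *the triple is admissible and satisfies $(\mathrm T_k)$ for some $k\ge n$;*

(iii) *for all large $N$, $(S,D,R)=(\bar X,\bar X^D,R_1)$ for a smooth vector variational inequality on $\mathbb R^N$ with $N+1$ criteria.*

*If* (ii) *holds for $k$, then* (iii) *holds for every $N\ge k+2$.*

*Proof.* Clearly (iii) implies (i). By Lemma 3.2 and Theorem 3.4, (i) implies (ii).

Assume (ii), and let $N\ge k+2$. By Lemma 2.4, $(\mathrm T_{N-2})$ holds. Take $v$ from Lemma 3.6 and $F$ from Lemma 3.7, and put $h(x,y)=F(x)(y-x)$ and $C=\mathbb R^{N+1}_+$.

Points of $S$ are solutions, because $F$ vanishes there. If $x\notin S$, then $h(x,x-v(x))\in-\operatorname{int}C$. Hence $\bar X=S$.

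If $h(y,z)\in\operatorname{int}C$, then $y\notin S$ and $z-y$ is escaping at $y$. Thus $z\notin D$ and $z-y\notin R$. This proves $D\subseteq\bar X^D$ and $R\subseteq R_1$.

On the other hand, $h(y,y+tv(y))\in\operatorname{int}C$ for all $y\notin S$ and $t>0$. By Lemma 3.6(i), no point of $S\setminus D$ is a dual solution. Since $\bar X^D\subseteq\bar X=S$, we obtain $\bar X^D=D$. By Lemma 3.6(ii), $R_1=R$. $\square$

We call a triple *realizable* if it satisfies these conditions. If $D=\emptyset$ and $R=\{0\}$, then $M=\{0\}$ and $(\mathrm T_n)$ holds for every closed $S$. Hence $\bar X$ on its own can be any closed set. All restrictions come from dual solutions, finite or at infinity.

### 3.3. Characterizations with acyclicity and stable homotopy

We next express the condition of Theorem 3.8 in terms of the sets themselves rather than their complements.

**Theorem 3.9.** *Let Assumption 3.1 hold, and suppose that $\bar X^D\ne\emptyset$ or $R_1\ne\{0\}$. Then:*

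(i) *$\kappa:Q\to\bar X^+$ induces the zero map in reduced Čech cohomology;*

(ii) *$\kappa(Q)$ lies in a single connected component of $\bar X^+$.*

*In particular, if $\bar X$ is bounded and $\bar X^D\neq\emptyset$, then $R_1=\{0\}$.*

*Proof.* Regard $K$ as a subset of $\mathbb R^N$ with $N>n$, so that $P_N\ne\mathbb S^N$. By Theorem 3.4, (2.1) and Lemma 2.5(i), the inclusion $Q\to P_N$ induces zero in reduced Čech cohomology. Since $\kappa$ factors through this inclusion, (i) follows.

In degree zero, (i) says that every locally constant integer function on $\bar X^+$ is constant on $\kappa(Q)$. Such functions separate the components of a compact Hausdorff space, which gives (ii).

If $\bar X$ is bounded, then $\infty$ is isolated in $\bar X^+$. Hence $\kappa(Q)$ cannot contain both $\infty$ and a point of $\bar X^D$. $\square$

For $Y=\mathbb R$, the equality $\bar X=\bar X^D$ forces the solution set to be convex. The next theorem gives the exact vector counterpart for compact sets.

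**Theorem 3.10.** *For a nonempty compact set $S\subseteq\mathbb R^n$, the following statements are equivalent:*

(i) *$S$ is homeomorphic to the solution set of a problem that satisfies Assumption 3.1 and has $\bar X=\bar X^D$;*

(ii) *$S$ is acyclic;*

(iii) *$\bar X=\bar X^D=S$ for a smooth vector variational inequality on $\mathbb R^{n+3}$ with $n+4$ criteria.*

*Proof.* Clearly (iii) implies (i).

Assume (i). By Theorem 3.9, $R_1=\{0\}$, and the inclusion $\bar X\to\bar X\sqcup\{\infty\}$ induces zero in reduced cohomology. This inclusion has a left inverse, so $\bar X$ is acyclic.

Assume (ii), and consider the admissible triple $(S,S,\{0\})$. Here $Q$ is homeomorphic to $S$. By Lemma 2.5(i), both $\mathbb S^n\setminus Q$ and $\mathbb S^{n+1}\setminus Q$ have trivial reduced homology. The first is therefore path-connected. The second has the homotopy type of its suspension, so it is simply connected. Being a manifold, it is contractible by the Hurewicz and Whitehead theorems. Thus $(\mathrm T_{n+1})$ holds, and Theorem 3.8 gives (iii). $\square$

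When the two solution sets differ, cohomology no longer decides realizability.

**Theorem 3.11.**

(i) *An admissible semialgebraic triple with $Q\ne\emptyset$ is realizable if and only if $\kappa:Q\to S^+$ is stably trivial.*

(ii) *Let $(A,B)$ be a triangulable compact pair with $B\neq\emptyset$. It is homeomorphic to $(\bar X,\bar X^D)$ for a problem satisfying Assumption 3.1 if and only if the inclusion $B\to A$ is stably trivial.*

*Proof.* Consider an admissible triple in $\mathbb R^n$ with $Q\neq\emptyset$, and put $P=P_{n+1}$. By Theorem 3.8, Lemma 2.4 and (2.1), the triple is realizable exactly when $\mathbb S^{n+1}\setminus P\to\mathbb S^{n+1}\setminus Q$ is stably trivial. If $(P,Q)$ is triangulable, Lemma 2.5(ii) therefore gives
$$(S,D,R)\text{ is realizable}\iff Q\to P\text{ is stably trivial}.\tag{3.7}$$

(i) By [4, Theorem 9.2.1], $P$ has a triangulation in which $Q$ and the lower hemisphere are subcomplexes. The map $P\to S^+$ collapses a contractible subcomplex, so it is a homotopy equivalence. Now apply (3.7).

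(ii) If $(\bar X,\bar X^D)$ is homeomorphic to $(A,B)$, then $R_1=\{0\}$ by Theorem 3.9. It is thus enough to consider triples $(S,D,\{0\})$ with $(S,D)$ homeomorphic to $(A,B)$, and such triples exist. For them, $P$ is the disjoint union of a copy of $A$ and a ball, so $(P,Q)$ is triangulable. Since $A$ is a retract of $P$, the map $B\to P$ is stably trivial exactly when $B\to A$ is. Again apply (3.7). $\square$

**Example 3.12.** The pseudo-arc [3] is an acyclic plane continuum containing no arc. There are also finite acyclic complexes with nontrivial fundamental group [10, Example 2.38]. By Theorem 3.10, both occur as $\bar X=\bar X^D$. So a compact common solution set need not be path-connected, and a polyhedral one need not be simply connected.

**Example 3.13.** Let $f:\mathbb S^3\to\mathbb S^2$ be a simplicial map with Hopf invariant $k$. Let $A$ be its simplicial mapping cylinder, and let $B=\mathbb S^3\subset A$. The inclusion $B\to A$ is zero in reduced homology and cohomology for every $k$, and it is null-homotopic only for $k=0$.

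The stabilization map $\pi_3(\mathbb S^2)=\mathbb Z\to\mathbb Z/2$ is reduction modulo $2$ [10, Section 4.J]. Hence $(A,B)$ is a pair of primal and dual solution sets *if and only if $k$ is even*. Thus stable triviality in Theorem 3.11 can be replaced neither by homological triviality nor by null-homotopy.

**Example 3.14.** The hyperboloid $S=\{x_1^2+x_2^2=1+x_3^2\}$ occurs as $\bar X=\bar X^D$. Indeed, take $D=S$ and $R=\{x_1^2+x_2^2=x_3^2\}$. Then $Q$ is a closed annulus. It deforms onto a boundary circle, which $\kappa$ sends to $\infty$, so Theorem 3.11(i) applies.

The homeomorphic cylinder $\{x_1^2+x_2^2=1\}\subset\mathbb R^3$ does not occur as $\bar X=\bar X^D$ in any $\mathbb R^N$. Its closure in $Q$ would be a two-sphere, on which $\kappa$ identifies only the two poles. This map is nonzero on second cohomology, contrary to Theorem 3.9(i).

*Remark 3.15.* The number of criteria in Theorem 3.10(iii) is optimal up to an additive constant. Let $S=\{x\in\mathbb R^n:\|x\|=1,\ x_n\ge0\}$ with $n\ge2$, and suppose that $\bar X^D=S$ with $Y=\mathbb R^m$. Since $0\in K\setminus\bar X^D$, there is $y$ with $h(y,0)\in\operatorname{int}C$.

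If $m<n$, apply the Borsuk–Ulam theorem to the map from the equator $\mathbb S^{n-2}$ to $Y/\mathbb Re$ induced by $h(y,\cdot)$. It gives points $\pm a\in S$ with $h(y,a)-h(y,-a)=te$, and we may assume $t\ge0$. Then
$$h(y,0)\le_C\tfrac12\big(h(y,a)+h(y,-a)\big)\le_Ch(y,a),$$
contrary to $a\in\bar X^D$. Hence $m\ge n$.

## 4. Applications

### 4.1. Connectedness of the solution set for (VEP)

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $Z$ be a bounded connected component of $\bar X$ that contains a dual solution. Then $\bar X^D\subseteq Z$ and $R_1=\{0\}$. Consequently, if $\bar X=\bar X^D\ne\emptyset$, then either $\bar X$ is compact and acyclic, or every component of $\bar X$ is unbounded.*

*Proof.* A compact component of a locally compact Hausdorff space has a compact open neighborhood. Such a neighborhood of $Z$ in $\bar X$ is open and closed in $\bar X^+$, so $Z$ is also a component of $\bar X^+$. Theorem 3.9(ii) gives $\kappa(Q)\subseteq Z$, which is the first assertion. The second then follows from Theorem 3.10. $\square$

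*Remark 4.2.* Hieu [11, Theorem 4.1] proved that every component of a disconnected weak solution set of a monotone vector variational inequality is unbounded. Theorem 4.1 needs only $\bar X=\bar X^D$, and it strengthens connectedness to acyclicity. It also gives the conclusion of [18, Theorem 4.8] without boundedness of $h$. By Theorem 3.10, no stronger topological conclusion about compact solution sets follows from $\bar X=\bar X^D$.

### 4.2. Nonemptiness and compactness of the solution set for (VEP)

Put $K_r=\{x\in K:\|x\|\le r\}$. We consider the coercivity condition of [2]:

(C) there is $r>0$ such that every $x\in K\setminus K_r$ admits $y\in K_r$ with $h(x,y)\in-\operatorname{int}C$.

**Theorem 4.3.** *Let Assumption 3.1 hold, and let $h$ be $C$-pseudomonotone. The following statements are equivalent:*

(i) *$R_1=\{0\}$;*

(ii) *condition* (C) *holds;*

(iii) *$\bar X$ is nonempty and compact;*

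(iv) *$\bar X$ has a nonempty bounded component.*

*Proof.* Pseudomonotonicity and Lemma 3.2 give $\bar X=\bar X^D$. Hence (iv) implies (i) by Theorem 4.1, and clearly (iii) implies (iv). The other two implications are [18, Theorems 3.16 and 3.11]. We include short proofs.

Suppose that (C) fails. Then there are $x_k\in K$ with $\|x_k\|>k$ and $h(x_k,y)\notin-\operatorname{int}C$ for all $y\in K_k$. By pseudomonotonicity, $h(y,x_k)\notin\operatorname{int}C$ for these $y$. Using (3.1) with $d_k=x_k$ and $\tau_k=1/\|x_k\|$, we see that every cluster point of $x_k/\|x_k\|$ belongs to $R_1$. So (i) implies (ii).

If (C) holds, then $\bar X\subseteq K_r$. Suppose that $\bar X=\emptyset$. In the proof of Lemma 3.3, finitely many points $y$ suffice to cover $K_r$, and the points $y\in K_r$ cover the rest of $K$. The resulting map $p_0$ sends $K$ into a compact convex subset of $K$ and has no fixed point. This contradicts Brouwer's theorem, so (ii) implies (iii). $\square$

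*Remark 4.4.* Example 3.12 of [18] is presented as a problem with a nonempty compact solution set for which (C) fails. There $K=\mathbb R_+$ and $h(x,y)=(x^2(y-x),\,y-x)$. However, $h(x,0)\in-\operatorname{int}\mathbb R^2_+$ for all $x>0$, so (C) holds, and $0$ solves every $(EP_\lambda)$. The example is therefore consistent with our results.

### 4.3. Stability and linear scalarization

Let $T$ be a topological space, and let $g:T\times K\times K\to Y$ be continuous. We suppose that each $g(z,\cdot,\cdot)$ satisfies Assumption 3.1 and that $g(z_0,\cdot,\cdot)=h$.

**Theorem 4.5.** *Suppose that $\bar X$ is bounded and $\bar X^D\ne\emptyset$. For every open set $U\supseteq\bar X$, there is a neighborhood $W$ of $z_0$ such that, for all $z\in W$ and $\lambda\in C^{*0}$, the problem $(EP_\lambda)$ for $g(z,\cdot,\cdot)$ has a solution in $U$. In particular, every $\bar X_\lambda$ is nonempty and compact.*

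*Proof.* We may assume that $U$ is bounded. Take $p$ and $\pi$ from Lemma 3.3. The set $B=K\cap\partial U$ is compact and misses $\bar X$. Hence there is a neighborhood $W$ of $z_0$ with
$$g(z,x,p(x))\in-\operatorname{int}C,\qquad\forall z\in W,\ x\in B.$$

Fix $z\in W$ and $\lambda\in C^{*0}$, and put $f=\lambda\circ g(z,\cdot,\cdot)$. Suppose that the scalar problem for $f$ has no solution in $U$. Then $K\cap\overline U$ is covered by the relatively open sets
$$\{x\in K\cap\overline U:f(x,p(x))<0\},\qquad\{x\in K\cap U:f(x,y)<0\}\quad(y\in K).$$
A finite subordinate partition of unity gives a continuous map $q=\varphi_0p+\sum_i\varphi_iy_i$. By convexity $f(x,q(x))<0$, and $q=p$ on $B$. Extend $q$ by $p$ on $K\setminus U$. Then $q:K\to K$ has no fixed point, so $\tilde v(x)=x-q(\pi(x))$ has no zero in $\mathbb R^n$.

By the proof of Lemma 3.3, $\tilde v(x)$ is escaping at every $x\notin U$. Take $d\in\bar X^D$, and choose $r$ so that $U$ lies in the open ball of radius $r$ about $d$. By Brouwer's theorem, the map
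$$x\mapsto d-r\,\tilde v(x)/\|\tilde v(x)\|$$
has a fixed point $x$. Then $\|x-d\|=r$, so $x\notin U$. But the ray from $x$ in the direction $\tilde v(x)$ passes through $d$, a contradiction.

Taking $z=z_0$ shows that $\bar X_\lambda\neq\emptyset$. This set is closed and contained in $\bar X$, so it is compact. $\square$

*Remark 4.6.* For vector variational inequalities, solvability of all scalarizations was obtained in [7, 11, 13] under monotonicity or pseudomonotonicity of the scalarized problems. In [18, Theorem 3.7 and Corollary 3.14] it is derived from $R_1=\{0\}$ together with such pseudomonotonicity, or from (C). Theorem 4.5 shows that, when the solution set is bounded, one dual solution suffices, and the perturbations need no monotonicity.
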